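# Common Zeros of Finite Families of $p$-Laplacian Operators with Smooth Data: A Finiteness Theorem in Every Dimension

Claude

*Autonomous unpublished manuscript*

Resolvent schemes for finite families of maximal monotone operators presuppose a common zero, and the Dirichlet problems for several $p$-Laplacians have been proposed as a model case. We show that this assumption is extremely rigid. In every dimension $N\ge2$, the smooth functions without critical points that solve two $p$-Laplace equations, with distinct exponents and smooth right-hand sides, depend on at most $2^N(N-1)!$ parameters. Neither boundary conditions nor analyticity are needed, and the metric may be Riemannian or Finslerian. In particular, the finiteness contained in Hamel's 1937 theorem on harmonic functions with minimal level surfaces holds in all dimensions. For weak Euclidean solutions with one smooth right-hand side $f$, we remove the restriction on critical points when $f\equiv0$, when $f$ has no zeros, when one exponent is $2$, and when there are at least three exponents.

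## 1. Introduction and Preliminaries

Throughout, $\Omega$ is a connected open subset of $\mathbb R^N$, $N\ge2$, and smooth means $C^\infty$. The spaces $C^1(\Omega)$ and $C^\infty(\Omega)$ carry the topologies of locally uniform convergence of the relevant derivatives. Both are separable and metrizable. We write $u_i,u_{ij}$ for partial derivatives, sum over repeated indices $i,j$, and put
$$\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u),\qquad \Delta_\infty u=u_iu_ju_{ij}.$$
Wherever $u$ is smooth and $\nabla u\neq0$,
$$\Delta_pu=|\nabla u|^{p-2}\big(\Delta u+(p-2)|\nabla u|^{-2}\Delta_\infty u\big).\tag{1}$$
We fix the numbers
$$d=2^N(N-1)!,\qquad m=(N-1)^2+1.$$

**Definition 1.** A set $\mathcal S\subset C^\infty(\Omega)$ *depends on at most $d$ parameters* if it is a countable union of relatively closed sets $\mathcal S_n$ with the following property. There are a point $x_n\in\Omega$ and a set $\Lambda_n$ of at most $d$ multi-indices, each of length at most $m$, such that $u\mapsto(\partial^\mu u(x_n))_{\mu\in\Lambda_n}$ is injective on $\mathcal S_n$.

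We shall use five known results.

**Lemma 2** (see [1]). *Covering dimension of separable metrizable spaces is monotone under inclusion, and $\dim\mathbb R^k=\dim[0,1]^k=k$. Such a space has dimension at most $k$ if it is a countable union of closed subsets of dimension at most $k$.*

Thus, in Definition 1, every compact subset of $\mathcal S$ has dimension at most $d$. In particular, $\mathcal S$ contains no continuous injective family with $d+1$ real parameters.

**Lemma 3** (see [2]). *Let $(g^{ij})$ be smooth and positive definite on $\Omega$. If a smooth function $v$ locally satisfies $|g^{ij}v_{ij}|\le C(|v|+|\nabla v|)$ and vanishes on a nonempty open set, then $v\equiv0$.*

This applies to the difference of two smooth solutions of one quasilinear elliptic equation with smooth coefficients.

**Lemma 4** (see [3, 4]). *Let $1<p<\infty$ and $f\in C^\infty(\Omega)$. A set of weak solutions of $-\Delta_pu=f$ that is bounded in $W^{1,p}(\Omega)$ is relatively compact in $C^1(\Omega)$. If its members satisfy $|\nabla u|\ge c>0$ on a ball $B\Subset\Omega$, then, by Schauder theory, their restrictions form a relatively compact subset of $C^\infty(B)$.*

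**Lemma 5** (see [5]). *Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and taking the closure does not change their dimension. A nonempty semialgebraic set $X$ of dimension $\delta$ contains a smooth embedded semialgebraic $\delta$-manifold $X^\circ$ with $\dim(X\setminus X^\circ)<\delta$. A semialgebraic subset of $X^\circ$ with empty relative interior has dimension less than $\delta$.*

**Lemma 6** (see [6]). *If $N$ real forms of positive degrees $k_1,\dots,k_N$ have no common zero in $\mathbb C^N\setminus\{0\}$, then the quotient of $\mathbb R[\xi_1,\dots,\xi_N]$ by them has dimension $\prod k_i$ and vanishes in degrees greater than $\sum(k_i-1)$.*

Kamimura, Kohsaka and Takahashi [7] and Ibaraki and Takahashi [8] used resolvents to approximate a zero of one maximal monotone operator in a Banach space. In 2014, Wei and Tan [9] treated two finite families under the assumption that all the operators have a common zero. To support that assumption, they considered the system
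$$-\Delta_{p_k}u=f\ \text{ in }\Omega\quad(k=1,\dots,M),\qquad u=w\ \text{ on }\Gamma=\partial\Omega.\tag{E}$$
Each of these $M$ problems asks for the zero of a maximal monotone operator, and [9, Proposition 19] asserts that they share a solution. This fails in general. For the exponents $2$ and $3$, with $f=0$ and $w=x_1x_2$, the only candidate is $u=x_1x_2$, and $\Delta_\infty u\not\equiv0$.

How many common solutions can there be? For $f=0$ this is a classical question in disguise. By (1), away from critical points the equations become
$$\Delta u=0,\qquad\Delta_\infty u=0.\tag{H}$$
They describe harmonic functions with minimal level sets, or equivalently potential flows whose speed is constant along each streamline.

In 1937, Hamel [10] proved that for $N=3$ every solution of (H) is locally $c_0+c_1x_3+c_2\arg(x_1+\mathrm ix_2)$, up to a rigid motion. See also Graustein [11], Marris [12] and, for the plane, Aronsson [13]. In 2019, Hoppe and Tkachev [14] constructed higher-dimensional solutions, which they call perfectly harmonic functions. We know of no earlier bound on the size of the solution set for $N\ge4$, even for (H). The closest finiteness theorem known to us is Bryant's [15], which concerns a different system, that of harmonic morphisms with one-dimensional fibers.

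Linearization does not answer the question. For $N\ge3$, the linearization of (H) at $u=x_N$ is solved by every harmonic function of $x_1,\dots,x_{N-1}$. Moreover, $x_3+h(x_1+\mathrm ix_2)$ is a complex solution of (H) for every holomorphic $h$. A finiteness proof must therefore use both nonlinearity and reality.

In Section 2, we prove finiteness for an arbitrary smooth quasilinear elliptic equation coupled with an equation of $\infty$-Laplace type. This includes any two $p$-Laplace equations with distinct exponents and smooth data, away from critical points. In Section 3, we pass to weak solutions and to the boundary data in (E).

The idea is as follows. A complex characteristic direction $\xi$ must annihilate a chain of forms, which for (H) are multiples of the Taylor forms $\nabla^ku(\xi,\dots,\xi)$. The existence of such a $\xi$ is itself a new differential equation for $u$. Since $u$ is real, $\bar\xi$ is characteristic too, and varying $u$ in the direction $\bar\xi$ violates the new equation. A semialgebraic stratification makes this rigorous. The chain comes from the classical Mayer bracket (see [16]), and is an elementary instance of the integrability of characteristics [17].

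## 2. A Finiteness Theorem Based on Complex Characteristics

**Theorem 7.** *Let $O\subset\Omega\times\mathbb R\times\mathbb R^N$ be open, with coordinates $(x,z,P)$. Let $g^{ij},b^i,F,G$ be smooth real functions on $O$ such that, at every point,*

(i) *$(g^{ij})$ is symmetric and positive definite;*

(ii) *$b=(b^1,\dots,b^N)\ne0$;*

(iii) *$(\partial b^i/\partial P_j)\,y_iy_j>0$ for all $y\in\mathbb R^N\setminus\{0\}$.*

*Let $\mathcal S$ be the set of all $u\in C^\infty(\Omega)$ with $(x,u(x),\nabla u(x))\in O$ for all $x$ and*
$$g^{ij}u_{ij}=F,\qquad b^ib^ju_{ij}=G,\tag{2}$$
*the coefficients being evaluated at $(x,u,\nabla u)$. Then $\mathcal S$ depends on at most $d=2^N(N-1)!$ parameters.*

*Proof.* The argument has six steps.

*Step 1. A stratification of a space of polynomials.*

Let $\mathcal P_k$ be the space of real forms of degree $k$ in $\eta=(\eta_1,\dots,\eta_{N-1})$. Put $\mathcal W=\mathcal P_2\times\dots\times\mathcal P_{N-1}$, a single point if $N=2$, and $\pi_k(\omega)=(\omega_2,\dots,\omega_k)$. For $2\le K\le N-1$, let
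$$\mathcal C_K=\Big\{\eta\in\mathbb C^{N-1}\setminus\{0\}:\ \sum\eta_i^2=0,\ \ \eta_i=0\text{ for }i>K\Big\}.$$
We claim that there are closed sets $\mathcal W=X_0\supset X_1\supset\dots\supset X_L=\emptyset$ such that each *stratum* $Y=X_l\setminus X_{l+1}$ is a smooth embedded manifold with two properties.

(a) Each $\pi_k|_Y$ has locally constant rank.

(b) If $\omega\in Y$, $\eta\in\mathcal C_K$ and $\omega_2(\eta)=\dots=\omega_K(\eta)=0$, then the real-linear map
$$T_\omega Y\to\mathbb C^{K-1},\qquad v\mapsto(v_2(\eta),\dots,v_K(\eta))\tag{3}$$
is not onto.

Suppose that a nonempty closed semialgebraic set $X_l$ of dimension $\delta$ has been constructed, and take $X_l^\circ$ from Lemma 5. The points of $X_l^\circ$ at which (a) or (b) fails for $X_l^\circ$ form semialgebraic sets. The first set is nowhere dense, because rank is lower semicontinuous.

For the second set, note that the image of $\mathcal C_K$ in projective space is a smooth quadric of real dimension $2K-4$. Suppose that (b) fails at $(\omega,[\eta])$. Near this pair, in an affine chart, the equations $\omega_2(\eta)=\dots=\omega_K(\eta)=0$ are given by a submersion into $\mathbb C^{K-1}$. The failing pairs therefore form a possibly empty manifold of dimension
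$$\delta+(2K-4)-(2K-2)=\delta-2.$$
Its projection to $X_l^\circ$ has measure zero.

Let $X_{l+1}$ be the closure of the union of these exceptional sets and $X_l\setminus X_l^\circ$. By Lemma 5, $\dim X_{l+1}<\delta$, so the construction terminates. Since $X_l\setminus X_{l+1}$ is open in $X_l^\circ$, it satisfies (a) and (b).

*Step 2. Two identities for symbols.*

Let $J^k$ be the space of $k$-jets of functions on $\Omega$, with coordinates $x$ and $u_\mu$, $|\mu|\le k$. Write $j^ku(x)$ for the jet of $u$ at $x$. A smooth function on an open subset of $J^k$ is said to have order $k$. For $\zeta\in\mathbb C^N$, put
$$\partial^k_\zeta=\sum_{|\mu|=k}\zeta^\mu\frac{\partial}{\partial u_\mu}.$$
The *symbol* of a function $\Phi$ of order $k$ is the form $\sigma_k\Phi(\zeta)=\partial^k_\zeta\Phi$. The total derivative $D_i$ raises the order by one, and
$$\partial^{k+1}_\zeta D_i\Phi=\zeta_i\,\partial^k_\zeta\Phi.\tag{4}$$

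Put $\mathcal E=g^{ij}u_{ij}-F$ and $\Phi_0=b^ib^ju_{ij}-G$. Their symbols are $Q$ and $a^2$, where
$$Q(\xi)=g^{ij}\xi_i\xi_j,\qquad a(\xi)=b^i\xi_i.$$
On polynomials in $\xi$ whose coefficients are functions of jets, consider the derivation
$$H=\frac{\partial Q}{\partial\xi_i}D_i-(D_iQ)\frac{\partial}{\partial\xi_i}.$$

Let $\ell_\Phi=\sum_\mu(\partial\Phi/\partial u_\mu)D^\mu$ be the linearization of $\Phi$, and define
$$\Phi_{n+1}=\ell_{\mathcal E}\Phi_n-\ell_{\Phi_n}\mathcal E.$$
If $\Phi_n$ has order $n+2$, the terms of order $n+4$ on the right cancel. So $\Phi_n$ has order $n+2$ for every $n$, and it vanishes along every solution of (2).

Along a solution, the linearization of $\Phi_{n+1}$ is the commutator $\ell_{\mathcal E}\ell_{\Phi_n}-\ell_{\Phi_n}\ell_{\mathcal E}$. Indeed, the remaining terms contain a factor $D^\mu\Phi_n$ or $D^\mu\mathcal E$, which vanishes. The symbol of a commutator is the Poisson bracket of the symbols. Hence, by induction,
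$$\sigma_{n+2}\Phi_n=H^n(a^2)\quad\text{along every solution}.\tag{5}$$

Next put $a_k=H^{k-1}a$. This is a form of degree $k$ in $\xi$ whose coefficients have order $k$. Write
$$g(\xi,\zeta)=g^{ij}\xi_i\zeta_j,\qquad\beta(\xi,\zeta)=\frac{\partial b^i}{\partial P_j}\xi_i\zeta_j.$$
By (4),
$$\partial^2_\zeta a_2(\xi)=2g(\xi,\zeta)\beta(\xi,\zeta)-a(\zeta)\,\partial^1_\zeta Q(\xi).$$
For $k\ge2$, the term $(D_iQ)\,\partial a_k/\partial\xi_i$ has order $k$, so $\partial_\zeta^{k+1}a_{k+1}(\xi)=2g(\xi,\zeta)\,\partial^k_\zeta a_k(\xi)$. Therefore
$$\partial^k_\zeta a_k(\xi)=\big(2g(\xi,\zeta)\big)^{k-1}\beta(\xi,\zeta)\quad\text{whenever }a(\zeta)=0.$$

Suppose now that $\xi\in\mathbb C^N\setminus\{0\}$ and $Q(\xi)=a(\xi)=0$. Since $b$ is real, $a(\bar\xi)=0$. By (i) and (iii), $g(\xi,\bar\xi)>0$ and $\operatorname{Re}\beta(\xi,\bar\xi)>0$. We conclude that
$$\partial^k_\xi a_k(\xi)=0,\qquad\partial^k_{\bar\xi}a_k(\xi)\ne0\qquad(k\ge2).\tag{6}$$

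*Step 3. Reduction to one stratum.*

By (i) and (ii), $O$ is covered by countably many open sets $O'$, each carrying a smooth $N\times(N-1)$ matrix $R$ whose columns form a $g$-orthonormal basis of $\{\xi\in\mathbb R^N:a(\xi)=0\}$. Then $a(R\eta)=0$ and $Q(R\eta)=\sum\eta_i^2$. Over $O'$, define
$$\omega_k(\eta)=a_k(R\eta)\qquad(2\le k\le N-1).$$
The coefficients of $\omega_k$ have order $k$. Let $\omega(x,u)\in\mathcal W$ be the value of $(\omega_2,\dots,\omega_{N-1})$ at the jet of $u$ at $x$.

For a ball $B\Subset\Omega$ with rational center and radius, a set $O'$ and a stratum $Y$, let
$$\mathcal T=\{u\in\mathcal S:\ j^1u(x)\in O'\text{ and }\omega(x,u)\in Y\text{ for all }x\in\bar B\}.$$
These countably many sets are locally closed in $\mathcal S$.

They also cover $\mathcal S$. Given $u$, choose a ball on which $j^1u$ stays in one $O'$. Let $l$ be the least index for which $\omega(\cdot,u)$ meets $X_l\setminus X_{l+1}$ on this ball. All values on the ball lie in $X_l$, so the preimage of this stratum is open and nonempty. It contains a suitable $\bar B$.

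Fix one set $\mathcal T$ and a function $u^0\in\mathcal T$, and let $x_0$ be the center of $B$. A *relation of order $k$* is a smooth real function $\Phi$, defined near $j^ku^0(x_0)$ in $J^k$, such that
$$\Phi(j^ku(x))=0\quad\text{for all }(x,u)\in B\times\mathcal T\text{ near }(x_0,u^0).$$
Let $I_k$ be the vector space of symbols, at $j^ku^0(x_0)$, of the relations of order $k$. Total derivatives of relations are relations. So, by (4), $I=\bigoplus_kI_k$ is a homogeneous ideal of $\mathbb R[\xi]$. In the next two steps, all coefficients are evaluated at the jet of $u^0$ at $x_0$. By (5),
$$Q\in I_2,\qquad H^n(a^2)\in I_{n+2}\quad(n\ge0).\tag{7}$$

*Step 4. For $1\le K\le N-1$, the zero set $Z_K\subset\mathbb C^N$ of $I_{2K}$ has complex dimension at most $N-1-K$.*

Since $I$ is an ideal, a nonzero point of $Z_K$ is a zero of $I_k$ for every $k\le2K$. In particular, $Z_K\subset\{Q=a=0\}$. This settles the case $K=1$.

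Let $K\ge2$, and suppose that $\dim Z_K\ge N-K$. The cone $Z_K$ lies in the $(N-1)$-dimensional space $R\mathbb C^{N-1}$, so it meets the $K$-dimensional subspace $R(\mathbb C^K\times\{0\})$ at a nonzero point. Thus $\xi=R\eta\in Z_K$ for some $\eta\in\mathcal C_K$.

By (7), $H^n(a^2)(\xi)=0$ for $n\le2K-2$. If $n\le K-1$ were the first index with $(H^na)(\xi)\ne0$, the Leibniz rule would give
$$H^{2n}(a^2)(\xi)=\binom{2n}{n}\big((H^na)(\xi)\big)^2\ne0.$$
Hence $a_1(\xi)=\dots=a_K(\xi)=0$. For $\omega^0=\omega(x_0,u^0)\in Y$, this says that
$$\omega^0_2(\eta)=\dots=\omega^0_K(\eta)=0.\tag{8}$$

We show that (3) is nevertheless onto. Fix $2\le k\le K$ and $c\in\mathbb C$, and consider the real tangent vector
$$\tau=c\,\partial^k_{\bar\xi}+\bar c\,\partial^k_\xi$$
to $J^k$. For every relation $\Phi$ of order $k$,
$$\tau\Phi=2\operatorname{Re}\big(\bar c\,\sigma_k\Phi(\xi)\big)=0.\tag{9}$$

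By (a), $\pi_k$ maps a neighborhood of $\omega^0$ in $Y$ onto an embedded manifold $Y_k$ whose tangent space at $\pi_k(\omega^0)$ is $\pi_k(T_{\omega^0}Y)$. If $\psi$ is a local defining function of $Y_k$, then $\psi(\omega_2,\dots,\omega_k)$ is a relation of order $k$. So (9) implies that $(\tau\omega_2,\dots,\tau\omega_k)$ is tangent to $Y_k$.

The vector $\tau$ annihilates all functions of order less than $k$, including $R$ and $\omega_2,\dots,\omega_{k-1}$. Using (6), we obtain $v\in T_{\omega^0}Y$ with
$$v_2=\dots=v_{k-1}=0,\qquad v_k(\eta)=(\tau a_k)(\xi)=c\,\partial^k_{\bar\xi}a_k(\xi).$$
Again by (6), the last number ranges over all of $\mathbb C$ as $c$ varies. This holds for each $k=2,\dots,K$, so (3) is onto by triangularity. Together with (8), this contradicts (b).

*Step 5. The quotient $\mathbb R[\xi]/I$ has dimension at most $d$ and vanishes in degrees greater than $m$.*

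Put $h_0=Q$. Suppose that $K\le N-1$ and that forms $h_0,\dots,h_{K-1}\in I$ have been chosen whose complex zero set has pure dimension $N-K$. By Step 4, no irreducible component of this set lies in $Z_K$. A real vector space is not a finite union of proper subspaces. Hence some $h_K\in I_{2K}$ vanishes identically on none of the components, and adjoining it lowers the dimension by one.

We arrive at $N$ forms in $I$, of degrees $2,2,4,\dots,2(N-1)$, with no nonzero common zero. The product of their degrees is $d$, and
$$1+\sum_{K=1}^{N-1}(2K-1)=m.$$
Lemma 6 gives the assertion.

*Step 6. Conclusion.*

Choose $\Lambda$ so that the monomials $\xi^\mu$, $\mu\in\Lambda$, form a basis of $\mathbb R[\xi]/I$. Then $\Lambda$ has at most $d$ elements, each of length at most $m$. For each $k\le m+1$, choose relations of order $k$ whose symbols form a basis of $I_k$.

These relations, together with $x$ and $(u_\mu)_{\mu\in\Lambda}$, are local coordinates on $J^{m+1}$ near $j^{m+1}u^0(x_0)$. Indeed, when they are arranged by order, their Jacobian matrix is block triangular with invertible diagonal blocks. Hence there is a smooth map $\Theta$ such that, for $(x,u)\in B\times\mathcal T$ near $(x_0,u^0)$,
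$$j^{m+1}u(x)=\Theta(x,y(x)),\qquad y(x)=(\partial^\mu u(x))_{\mu\in\Lambda}.\tag{10}$$

The first derivatives of $y$ are components of $j^{m+1}u$. So, along each ray from $x_0$, the function $y$ solves a smooth system of ordinary differential equations that does not depend on $u$. Therefore $y(x_0)$ determines $y$ near $x_0$. By (10) it determines $u$ near $x_0$, and by Lemma 3 it determines $u$ on $\Omega$.

Thus $u\mapsto(\partial^\mu u(x_0))_{\mu\in\Lambda}$ is injective on an open neighborhood of $u^0$ in $\mathcal T$. Countably many such neighborhoods cover $\mathcal T$. Each is locally closed in the metrizable space $\mathcal S$, hence a countable union of closed subsets of $\mathcal S$. By Step 3, the theorem follows. □

**Corollary 8.** *Let $\Psi(x,P)>0$ be smooth on $\Omega\times(\mathbb R^N\setminus\{0\})$, with $\Psi_P\ne0$ and $\Psi_{PP}$ positive definite. Let $\rho_1(x,s),\rho_2(x,s)$ be smooth on $\Omega\times(0,\infty)$, with $\rho_1\partial_s\rho_2-\rho_2\partial_s\rho_1$ nowhere zero. Let $f_1(x,z,P),f_2(x,z,P)$ be smooth for $P\neq0$. Then the smooth functions without critical points that satisfy*
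$$-\operatorname{div}\Big(\rho_k\big(x,\Psi(x,\nabla u)\big)\,\Psi_P(x,\nabla u)\Big)=f_k(x,u,\nabla u),\qquad k=1,2,$$
*depend on at most $d$ parameters.*

*Proof.* Put $g=\Psi_{PP}$ and $b=\Psi_P$. The second-order part of the $k$th divergence is $\rho_k\,g^{ij}u_{ij}+(\partial_s\rho_k)\,b^ib^ju_{ij}$. Solving for $g^{ij}u_{ij}$ and $b^ib^ju_{ij}$ gives a system (2) that satisfies (i)–(iii). □

*Remark 9.* The choice $\Psi=|P|^2/2$, $\rho_k=(2s)^{(p_k-2)/2}$ gives two $p$-Laplacians with $p_1\neq p_2$. Smooth positive weights and smooth exponents with $p_1(x)\ne p_2(x)$ everywhere are also allowed. Taking $\Psi$ to be half the squared dual norm covers coordinate domains of Riemannian manifolds and of smooth strongly convex Finsler manifolds.

*Remark 10.* The strict inequality in (iii) is needed. For constant $b$, the system $\Delta u=u_{NN}=0$ has an infinite-dimensional solution space when $N\ge3$.

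Also, the conclusion of Theorem 7 cannot be replaced by determination through a jet of universal order at a prescribed point. For $N\ge3$ and $v=\operatorname{Re}(x_1+\mathrm ix_2)^n$, both $x_N$ and $x_N+v$ solve $\Delta u=0$, $\Delta_\infty u=v_{ij}(x)u_iu_j$. They agree to order $n-1$ at the origin.

## 3. Common Zeros of the $p_k$-Laplacian Operators

**Theorem 11.** *Let $M\ge2$, $1<p_1<\dots<p_M<\infty$ and $f\in C^\infty(\Omega)$. Let $\mathcal D$ be the set of all $u\in W^{1,p_M}(\Omega)$ that solve $-\Delta_{p_k}u=f$ in the sense of distributions for $k=1,\dots,M$, regarded as a subspace of $C^1(\Omega)$.*

(i) *The functions $u\in\mathcal D$ for which $\{\nabla u\ne0\}$ is connected and dense form a set of covering dimension at most $d$.*

(ii) *The whole set $\mathcal D$ has covering dimension at most $d$ in each of the following cases: $f\equiv0$; $f$ has no zeros; some $p_k$ equals $2$; $M\ge3$.*

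(iii) *If $M\ge3$ and $f\not\equiv0$, then $\mathcal D$ consists exactly of the smooth $u\in W^{1,p_M}(\Omega)$ with $|\nabla u|\equiv1$ and $-\Delta u=f$.*

*Proof.* Let $\mathcal D^\circ$ be the set of those $u\in\mathcal D$ that agree with no other member of $\mathcal D$ on any nonempty open set. We write $t=|\nabla u|$ and proceed in five steps.

*Step 1. $\dim\mathcal D^\circ\le d$.*

The constants in $\mathcal D^\circ$ form a closed subset of dimension at most $1$. Every nonconstant member of $\mathcal D$ belongs to one of the sets
$$\{u\in\mathcal D:\ \|u\|_{W^{1,p_M}}\le n,\ \ |\nabla u|\ge1/n\text{ on }B\},$$
where $n\in\mathbb N$ and $B\Subset\Omega$ is a rational ball. By Lemma 4, each such set is compact, and restriction maps it continuously into $C^\infty(B)$. By Corollary 8 on $B$, it is a countable union of compact sets $C$, each with a continuous map $\lambda:C\to\mathbb R^d$ such that $\lambda(u)=\lambda(\tilde u)$ implies $u=\tilde u$ on $B$.

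Suppose that $u\in C\cap\mathcal D^\circ$, $u^n\in C$ and $\lambda(u^n)\to\lambda(u)$. Every cluster point of $(u^n)$ agrees with $u$ on $B$, and hence equals $u$. So $\lambda$ embeds $C\cap\mathcal D^\circ$ homeomorphically in $\mathbb R^d$. Lemma 2 gives the claim.

*Step 2. Proof of (i).*

Let $\{\nabla u\ne0\}$ be connected and dense, and let $\tilde u\in\mathcal D$. Suppose that the interior $U$ of $\{u=\tilde u\}$ is nonempty. Then $U$ meets $\{\nabla u\ne0\}$. At a point of $\bar U\cap\Omega$ where $\nabla u\ne0$, we also have $\nabla\tilde u\ne0$. Both functions are smooth nearby, and Lemma 3 shows that the point lies in $U$. By connectedness and density, $\tilde u=u$. Thus $u\in\mathcal D^\circ$, and Step 1 applies.

*Step 3. A $C^1$ function that is harmonic off its critical set is harmonic.*

This is known from the theory of viscosity solutions (cf. [18]); we include a short proof. If $u$ is not subharmonic, there is a quadratic polynomial $\phi$ with $\Delta\phi<0$ such that $u-\phi$ has a strict maximum over a closed ball $\bar B$ at its center $x_0$. For small $y$, the maximum
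$$\mu(y)=\max_{x\in\bar B}\big(u(x)-\phi(x+y)\big)$$
is attained at an interior point $x_y$. Since $\Delta\phi<0$, the function $u$ cannot be harmonic near $x_y$. Hence $\nabla\phi(x_y+y)=\nabla u(x_y)=0$, and so $\mu(y')\ge\mu(y)-C|y'-y|^2$.

Exchanging $y$ and $y'$ shows that $\mu$ is constant near $0$. Then $\phi(x_0+y)\ge\phi(x_0)$ for small $y$, which contradicts $\Delta\phi<0$. The same argument applies to $-u$.

It follows from (1) that all members of $\mathcal D$ are harmonic when $f\equiv0$. When some $p_k=2$, their differences are harmonic. In both cases $\mathcal D^\circ=\mathcal D$.

*Step 4. The case $M\ge3$, $f\not\equiv0$.*

Let $u\in\mathcal D$. At a point where $0<t\ne1$, the function
$$p\mapsto\Delta u+(p-2)t^{-2}\Delta_\infty u+ft^{2-p}$$
has three zeros, by (1). So its second derivative $f(\log t)^2t^{2-p}$ has a zero. This gives $f=0$, and then $\Delta u=0$, at that point.

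Put $\psi=t^2-1$. By Step 3, $u$ is harmonic on $\{\psi\ne0\}$, so it is smooth on all of $\Omega$. Let $A$ be the closure of $\{\psi\ne0\}$ in $\Omega$. The function $f$ vanishes on $\{0<t\neq1\}$ and on the interior of $\{t=0\}$, hence on $A$. Thus $A\ne\Omega$.

On $A$, harmonicity and continuity give $\Delta^k\psi=2^k|\nabla^{k+1}u|^2$ for $k\ge1$. On $\Omega\cap\partial A$, all derivatives of $\psi$ vanish, and therefore so do all derivatives of $u$ of order at least two. Hence the function equal to $\nabla^2u$ on $A$ and to $0$ elsewhere is smooth and harmonic. It vanishes on a nonempty open set, so it vanishes identically.

Consequently $\nabla\psi\equiv0$, and $\psi\equiv0$. Since $\Delta_pu=\Delta u$ whenever $|\nabla u|\equiv1$, this proves (iii). Part (i) now gives (ii) in this case.

*Step 5. If $f$ has no zeros, then $\{\nabla u\ne0\}$ is connected and dense for every $u\in\mathcal D$.*

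Density holds because $u$ is constant on no ball. After changing the signs of $u$ and $f$ if necessary, assume $f>0$. Write $p=p_1$ and $q=p_2$. Around a critical point, choose a ball $B\Subset\Omega$ on which $t^{q-p}\le(p-1)/(2(q-1))$. On $B$, put
$$V=(t^{p-2}-t^{q-2})\nabla u,\qquad\theta=\frac{t^{q-p}}{1-t^{q-p}},\qquad s=\frac{p-1}{q-p}.$$
Then $\operatorname{div}V=0$ and $\theta V=t^{q-2}\nabla u$. On $\{t>0\}$ we therefore have $V\cdot\nabla\theta=-f$, and also $\theta^{-s}|V|\le1$.

Let $0\le\phi\in C_c^\infty(B)$. Testing $\operatorname{div}V=0$ with the Lipschitz function $\phi\max(\theta,\varepsilon)^{-s}$ gives
$$s\int_{\{\theta>\varepsilon\}}f\,\theta^{-s-1}\phi\le\int|\nabla\phi|.$$
Letting $\varepsilon\to0$, we obtain
$$\int_{\{t>0\}}t^{1-q}\phi<\infty.\tag{11}$$

Next we use a weighted estimate of the kind found in Damascelli and Sciunzi [19]. On $B\cap\{t>0\}$, each derivative $u_k$ satisfies $\operatorname{div}(\mathsf A\nabla u_k)=0$, where $\mathsf A=\partial V/\partial(\nabla u)$ is symmetric with eigenvalues comparable to $t^{p-2}$. Let $\delta=\min(1,q-p)$. Test this equation with
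$$\phi^2\operatorname{sgn}(u_k)\big(|u_k|^\delta-\varepsilon^\delta\big)_+,$$
which has compact support in $B\cap\{t>0\}$. The Cauchy–Schwarz inequality yields
$$\int_{\{|u_k|>\varepsilon\}}t^{p-2}|u_k|^{\delta-1}|\nabla u_k|^2\phi^2\le C\int t^{p-1+\delta}|\nabla\phi|^2,$$
with $C$ independent of $\varepsilon$. We have $|u_k|^{\delta-1}\ge t^{\delta-1}$, and $\nabla u_k=0$ almost everywhere on $\{u_k=0,\ t>0\}$. Hence
$$\int_{\{t>0\}}t^{p-3+\delta}|\nabla^2u|^2\phi^2<\infty.\tag{12}$$

Since $t<1$ and $p+\delta\le q$,
$$2|\nabla\log t|\le t^{p-3+\delta}|\nabla^2u|^2+t^{1-q}\quad\text{on }B\cap\{t>0\}.$$
By (11) and (12), $|\nabla\log t|\,\mathbf 1_{\{t>0\}}$ is locally integrable in $B$. Take two noncritical points of $B$. By Fubini's theorem, this function is integrable along almost every small translate of the segment joining them. On such a translate $t$ starts positive and cannot reach $0$. So $B\cap\{t>0\}$ is connected.

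Every point of $\Omega$ thus has a neighborhood in which the noncritical set is connected and dense. The closure in $\Omega$ of a component of $\{t>0\}$ is therefore open, and so there is only one component. Part (i) now gives the last case of (ii). □

We can now say how rarely the common-zero assumption holds for (E).

**Corollary 12.** *Assume one of the four cases of Theorem 11(ii). Let $\Omega$ be bounded with $C^1$ boundary $\Gamma$, and let $f\in C^\infty(\Omega)\cap L^{p_M/(p_M-1)}(\Omega)$. Then the data $w\in W^{1-1/p_M,p_M}(\Gamma)$ for which (E) is solvable form a closed set whose compact subsets have covering dimension at most $d$. In particular, this set is nowhere dense in every affine subspace of dimension $d+1$.*

*Proof.* The Dirichlet problem for the exponent $p_M$ has a unique solution $u_w$, and $w\mapsto u_w$ is a continuous injection into $W^{1,p_M}(\Omega)$. The set in question is the preimage of $\mathcal D$, which is norm closed. By Lemma 4, norm convergence in $\mathcal D$ implies convergence in $C^1(\Omega)$. So each compact set of admissible data embeds in $\mathcal D$, and Theorem 11 applies. The last assertion follows from Lemma 2. □

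*Example 13.* Let $\Omega$ be a ball, $f=0$ and $n=\lfloor N/2\rfloor$. Choose $n$ mutually orthogonal planes through the origin. In each, choose a center outside the closure of the projection of $\Omega$, and let $\vartheta_k(x)$ be a branch of the polar angle of the projection of $x$ about that center. Let $\ell$ be an affine function of the remaining $N-2n$ coordinates. Then
$$u=\ell+c_1\vartheta_1+\dots+c_n\vartheta_n$$
solves (H), since both equations are additive over orthogonal groups of variables (cf. [14]).

When all $c_k\ne0$, the planes, centers and coefficients are locally determined by the poles of the rational field $\nabla u$. Counting them together with $\ell$ gives
$$\Big(\frac{N(N-1)}2-n\Big)+2n+n+(N-2n+1)$$
parameters. Hence
$$\frac{N(N+1)}2+1\le\dim\mathcal D\le2^N(N-1)!.$$
The bounds coincide for $N=2$. For $N=3$ they are $7$ and $16$, and Hamel's classification gives $7$.

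*Remark 14.* We do not claim that $d$ is optimal for $N\ge3$, and we assume throughout that $f$ is smooth. If $M=2$, neither exponent is $2$, and $f$ vanishes somewhere but not identically, we prove only part (i) of Theorem 11. The missing ingredient in that case is unique continuation across the critical set.
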